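# The Exact Threshold for Improving the Stein–Dey–Srinivasan Estimator by a Scalar Function of the MANOVA Roots

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a $p$-variate normal MANOVA model with $k$ unknown mean vectors and $n\ge p\ge2$ error degrees of freedom, under Stein's loss. Hara showed that for $k\ge p$ the Stein–Dey–Srinivasan covariance estimator is improved by a scalar factor depending on the MANOVA roots. We give a necessary and sufficient condition for such a factor to exist, allowing arbitrary positive factors. The condition always holds for $k\ge p/2$. As $p\to\infty$ with $p/n\to0$, the threshold is $k\sim\kappa p^{3/2}n^{-1/2}$ with $\kappa=256/(45\pi^2)$, and the two order-preserving estimators of Sheena and Takemura have the same asymptotic threshold. If also $p^2/n\to\infty$, the largest saving over the Stein–Dey–Srinivasan estimator by a dominating factor not exceeding one is $n^{-1}\exp\{-(1+o(1))\kappa^2p^4/(4n^2)\}$, even with $k$ unrestricted.

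*Key words and phrases:* Conditional risk difference, entropy loss, FKG inequality, MANOVA, minimax estimation, Wishart matrix.

*AMS subject classifications:* primary 62H12; secondary 62C15, 62C20.

## 1 Introduction

We observe independent random matrices

$$X:\ p\times k,\qquad S\sim \mathrm W_p(n,\Sigma),\qquad n\ge p\ge2,\quad k\ge1 .$$

The columns of $X$ are independent and normal with covariance matrix $\Sigma$, and $M=\mathrm EX$ is unknown. The risk $R$ of an estimator $\delta$ of $\Sigma$ is the expectation of Stein's loss

$$\operatorname{tr}(\delta\Sigma^{-1})-\log|\delta\Sigma^{-1}|-p .$$

Put $d_i=(n+p+1-2i)^{-1}$ and $D=\operatorname{diag}(d_i)$. James and Stein [8] obtained a minimax estimator by applying these weights to the triangular factor of $S$. Write $S=H\operatorname{diag}(l_i)H'$ with $H$ orthogonal and $l_1\ge\dots\ge l_p$. The estimator

$$\delta^{DS}=H\operatorname{diag}(d_il_i)H',$$

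due to Stein and to Dey and Srinivasan [4], is better still. Sheena and Takemura [14] improved it in turn, replacing $(d_il_i)$ by its decreasing rearrangement or by its decreasing isotonic regression. We call these estimators $\delta^{OS}$ and $\delta^{IR}$.

None of them uses $X$. Improvement through $X$ began with Stein [16] for $p=1$, where Rukhin [13] studied the size of the saving. Sinha and Ghosh [15] extended it to MANOVA. Kubokawa and Srivastava [10] and Tsukuma and Kubokawa [18] later developed matrix-valued truncations, which improve the James–Stein estimator among others.

Hara [6] brought $X$ to bear on the three orthogonally invariant estimators above. Let $\lambda^*=(\lambda_1^*\ge\dots\ge\lambda_p^*)$ be the eigenvalues of $S^{-1}XX'$. He proved that for $k\ge p$ each of the three estimators $\delta$ is dominated by some $\phi(\lambda^*)\delta$ with $\phi\le1$. He also improved $\delta^{DS}$ for every $k$ by a correction that is not a scalar factor, and his simulations showed small savings. To our knowledge, it has not been determined when a scalar factor can succeed or how much it can save.

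This paper addresses both questions. A *factor* means any positive measurable function $\phi(\lambda^*)$. Let $\mathrm{ch}_i$ denote the $i$th largest eigenvalue, and let $\mu_i(\nu)$ be its expectation under $\mathrm W_p(\nu,I)$. Put

$$N=n+k,\qquad \gamma=\sum_{i=1}^p\frac{\mu_i(n+k)}{n+p+1-2i}. \tag{1}$$

Our main result is that **some $\phi(\lambda^*)\delta^{DS}$ dominates $\delta^{DS}$ if and only if $\gamma>p$.**

Section 2 constructs an improving factor when $\gamma>p$. Section 3 proves the converse, where the difficulty is that $\phi$ may shrink for some data and inflate for others. Section 4 treats the order-preserving estimators and locates the threshold. Section 5 evaluates the largest saving in Hara's class $\phi\le1$ when $\sqrt n\ll p\ll n$.

## 2 Improved Minimax Estimators above the Threshold

Put $W=\Sigma^{-1/2}S\Sigma^{-1/2}$, $\tilde X=\Sigma^{-1/2}X$ and $\tilde M=\Sigma^{-1/2}M$. Write $W=TT'$, with $T$ lower triangular and positive on the diagonal. The entries of $T$ are independent, with $t_{ii}^2\sim\chi^2_{n-i+1}$ and $t_{ij}\sim\mathrm N(0,1)$ for $i>j$. The law of $(T,\tilde X,\lambda^*)$ depends only on $\tilde M$.

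For an estimator $\delta=H\operatorname{diag}(e_il_i)H'$ of finite risk, where the $e_i>0$ may depend on $S$, put $\tau=\operatorname{tr}\Sigma^{-1}\delta$. Then

$$R(\delta)-R(\phi\delta)=\mathrm E[(1-\phi)\tau+p\log\phi]. \tag{2}$$

The singular value decomposition $\Sigma^{1/2}T=\sum l_i^{1/2}h_iu_i'$ gives

$$\tau=\sum_i e_i\|Tu_i\|^2 . \tag{3}$$

The vector $(\|Tu_i\|^2)$ is a doubly stochastic image of $(\mathrm{ch}_i(W))$. If $e_{(1)}\le\dots\le e_{(p)}$ are the ordered $e_i$, the rearrangement inequality therefore gives

$$\sum_i e_{(i)}\mathrm{ch}_i(W)\le\tau\le\sum_i e_{(p+1-i)}\mathrm{ch}_i(W). \tag{4}$$

For $\delta^{DS}$ this reads $g(W)\le\tau\le\bar g(W)$, where

$$g(W)=\sum_i d_i\,\mathrm{ch}_i(W),\qquad \bar g(W)=\sum_i d_{p+1-i}\,\mathrm{ch}_i(W).$$

Moreover $\tau=g(W)$ when $\Sigma=I$.

Hara bounds $\tau$ below by $d_1\operatorname{tr}W$. To retain all the weights we need a conditional bound for each eigenvalue. We combine the conditioning of [15] and [6] with the positive dependence of Wishart roots [5], which Perlman and Olkin [12] used for MANOVA tests.

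**Lemma 2.1** *For all $M$, $\Sigma$ and $i$,*

$$\mathrm E[\mathrm{ch}_i(W)\mid\lambda^*]\ \ge\ a_i(\lambda^*):=\max\left\{\frac{\mu_i(N)}{1+\lambda_1^*},\ \frac{\mu_p(N)}{1+\lambda^*_{p+1-i}}\right\}.$$

(Proof) Let $Y=W^{1/2}O$, with $O$ an independent Haar orthogonal matrix. The density of $Y$ is proportional to $|YY'|^{(n-p)/2}\operatorname{etr}(-YY'/2)$. Put $Z=Y^{-1}\tilde X$, so that $ZZ'$ has eigenvalues $\lambda^*$. Given $Z$, the matrix $V=Y(I+ZZ')^{1/2}$ has density proportional to

$$|VV'|^{(N-p)/2}\operatorname{etr}(-VV'/2+VK),\qquad K=(I+ZZ')^{-1/2}Z\tilde M'.$$

Its singular values $s_1>\dots>s_p>0$ thus have density proportional to $q(s)w(s)$, where

$$q(s)\propto\prod_i s_i^{N-p}e^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2)_+,\qquad w(s)=\iint\operatorname{etr}(O_1\operatorname{diag}(s)O_2K)\,dO_1dO_2 .$$

Under $q$, the $s_i^2$ are the eigenvalues of a $\mathrm W_p(N,I)$ matrix.

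The function $w$ is convex and even in each $s_i$, so it is nondecreasing in each $s_i\ge0$. Since $x\mapsto x_+$ is log-concave, $q(s\vee s')q(s\wedge s')\ge q(s)q(s')$. Under any such density, coordinatewise nondecreasing functions have nonnegative covariance (the FKG inequality [9]). Hence $\mathrm E[s_i^2\mid Z]\ge\mu_i(N)$.

Finally $W=V(I+ZZ')^{-1}V'$, so $\mathrm{ch}_i(W)$ is at least $s_i^2/(1+\lambda_1^*)$ and at least $s_p^2/(1+\lambda^*_{p+1-i})$. □

Define

$$a(\lambda^*)=\sum_i d_ia_i(\lambda^*),\qquad \phi^*=\min\{1,\ p/a(\lambda^*)\}.$$

Let $h(x)=x-p-p\log(x/p)$ for $x>p$, and $h(x)=0$ otherwise. By (4) and Lemma 2.1, $\mathrm E[\tau\mid\lambda^*]\ge a(\lambda^*)$. Then (2) gives

$$R(\delta^{DS})-R(\phi^*\delta^{DS})\ge \mathrm E\,h(a(\lambda^*))\ge0. \tag{5}$$

We have $a\ge\gamma/(1+\lambda_1^*)$, and $\lambda_1^*$ is arbitrarily small with positive probability. This proves the following.

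**Theorem 2.1** *If $\gamma>p$, then $\phi^*\delta^{DS}$ has strictly smaller risk than $\delta^{DS}$ at every $(M,\Sigma)$.*

## 3 Admissibility among Scalar Multiples below the Threshold

Throughout this section suppose that $\gamma\le p$ and that $R(\phi\delta^{DS})\le R(\delta^{DS})$ everywhere. We show that $\phi=1$ almost surely. The idea is that $\Sigma=I$ requires $\phi$ to inflate on average, while a widely dispersed $\Sigma$ requires it to shrink on average. We shall construct one average to which both requirements apply.

Put $\psi=\phi-1$ and $\ell(x)=x-\log(1+x)$. The function $\ell$ is convex, nonnegative, and zero only at $0$. For a $p\times k$ matrix $Z$, write $\psi(Z)$ for the value of $\psi$ at the eigenvalues of $ZZ'$. Thus $\psi(\lambda^*)=\psi(T^{-1}\tilde X)$.

Let $X_0$ be a $p\times k$ standard normal matrix independent of everything else. Norms are Frobenius norms, and the positive constants $c,C$ depend only on $(n,p,k)$.

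We begin with integrability. At $\Sigma=I$, the hypothesis and (2) give

$$\mathrm E[\phi g-p\log(\phi g)]\le \mathrm E[g-p\log g].$$

Hence $\mathrm E[\phi g]\le C$, and so $\mathrm E[\phi\operatorname{tr}W]\le C$, uniformly in $\tilde M$. Since $p\ge\gamma\ge d_1Np$, we have $k<p$ and $\lambda_p^*=0$. Lemma 2.1 then gives $\mathrm E[\operatorname{tr}W\mid\lambda^*]\ge\mu_p(N)$, so also $\mathrm E\phi\le C$.

Now replace $\tilde X$ by $M+GX_0$, with $G$ nonsingular. If $GG'\ge I$, its law is a mixture over $\tilde M$ of the laws of $\tilde X$. In general, its density is at most $(1+\|G^{-1}\|)^{pk}$ times the normal density obtained by raising to one those eigenvalues of $GG'$ that are below one. Therefore

$$\mathrm E\big[\,|\psi(T^{-1}(M+GX_0))|\,(1+\operatorname{tr}W)\big]\le C(1+\|G^{-1}\|)^{pk}. \tag{6}$$

If $GG'\ge I$, then with $\psi=\psi(T^{-1}(M+GX_0))$ we also have

$$\mathrm E[\psi\,(p-g(W))]\ge p\,\mathrm E\ell(\psi), \tag{7}$$

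$$\mathrm E[\psi\,(p-\operatorname{tr}DT'T)]\ge p\,\mathrm E\ell(\psi). \tag{8}$$

By mixing, it suffices to check these for $G=I$. Inequality (7) is the hypothesis at $\Sigma=I$.

For (8) we use the infinitely dispersed limit studied in [17]. Fix $\tilde M$, take $\Sigma=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{p-1})$, and let $\epsilon\to0$. For fixed $T$, the eigenvalue $l_j=u_j'T'\Sigma Tu_j$ has exact order $\epsilon^{j-1}$. So $u_j$ becomes orthogonal to the first $j-1$ rows of $T$. Every limit of the orthogonal matrix $(u_1,\dots,u_p)$ is thus triangular, hence diagonal. By (3), $\tau\to\operatorname{tr}DT'T$. Since $\tau\le d_p\operatorname{tr}W$, dominated convergence and (6) give (8).

The next lemma turns (8) into a bound on a positive average of $\psi$. It uses a differential inequality, in the manner of Hodges and Lehmann [7]. Put $b=pk(pk+2)$.

**Lemma 3.1** *There is a random nonsingular $p\times p$ matrix $A$ with $\mathrm E\|A\|^{b+pk}<\infty$ such that, for all $M$, all nonsingular $G$ and all $r\ge1$,*

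$$\mathrm E|\psi(A^{-1}(M+GX_0))|\le C(1+\|G^{-1}\|)^{pk}, \tag{9}$$

$$\mathrm E\,\psi(rA^{-1}(M+X_0))\le Cr^{-b}. \tag{10}$$

(Proof) *Step 1: a comparison of densities.* Let $V$ be independent of $T$, lower triangular and positive on the diagonal, with density proportional to

$$\omega(V)\prod_j v_{jj}^{-1/2},\qquad \omega(V)=(1+\|V\|)^{-\beta}.$$

Choose $\beta$ so large that $\mathrm E\|V\|^{b+pk}<\infty$. For $t\ge0$ put

$$T_t=e^{-tD}Te^{tD},\qquad T_\infty=\operatorname{diag}(t_{jj}),\qquad \xi=\sum_{i>j}(d_i-d_j)(t_{ij}^2-1).$$

The $d_i$ increase strictly, so $\|T_t\|\le\|T\|$ and $\|T_t-T_\infty\|\le e^{-c_0t}\|T\|$ for some $c_0>0$.

Let $q_t$ be the density of $VT_t$, and put $\tilde q_t(U)=q_t(U)\,\mathrm E[\xi\mid VT_t=U]$. We claim that

$$|\tilde q_t|\le\varepsilon(t)q_t,\qquad \varepsilon(t)=Ce^{-c_0t/4}. \tag{11}$$

The map $V\mapsto VT_t$ has Jacobian $\prod t_{jj}^{p-j+1}$. Hence

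$$\frac{\tilde q_t(U)}{q_t(U)}=\frac{\mathrm E^\circ[\xi\,\omega(UT_t^{-1})]}{\mathrm E^\circ[\omega(UT_t^{-1})]} .$$

Under $\mathrm E^\circ$ the entries of $T$ are independent, those below the diagonal are standard normal, and each $t_{jj}$ has density proportional to $x^{n-p-1/2}e^{-x^2/2}$. Restricting to $\|T-I\|\le1/2$ shows that the denominator is at least $c\,\omega(U)$.

For the numerator, note that $\mathrm E^\circ[\xi\,\omega(UT_\infty^{-1})]=0$, and that

$$\omega(UT_t^{-1})\le\omega(U)(1+\|T\|)^\beta\qquad(0\le t\le\infty).$$

Also $UT_\infty^{-1}=UT_t^{-1}(T_tT_\infty^{-1})$, where $\|T_tT_\infty^{-1}-I\|\le x:=e^{-c_0t}\|T\|\,\|T_\infty^{-1}\|$. Treating $x\le1/2$ and $x>1/2$ separately, we get

$$|\omega(UT_t^{-1})-\omega(UT_\infty^{-1})|\le C\min(1,x)\,\omega(U)(1+\|T\|)^\beta .$$

Use $\min(1,x)\le x^{1/4}$, multiply by $|\xi|$, and take expectations. These are finite because $\mathrm E^\circ t_{jj}^{-1/4}<\infty$ for $n\ge p$. This proves (11).

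*Step 2: a differential inequality.* Fix $M$ and $r$, and put

$$F(U)=\mathrm E\,\psi(rU^{-1}(M+X_0)),\qquad A_t=Ve^{-tD}T=VT_te^{-tD},\qquad m(t)=\mathrm EF(A_t).$$

Applying (6) with $G=re^{tD}V^{-1}$ gives

$$\mathrm E\big[|F(A_t)|(1+\operatorname{tr}W)\mid V\big]\le C(1+\|V\|)^{pk}. \tag{12}$$

In particular $m$ is bounded. The derivative in $t$ of the log density of $e^{-tD}T$, expressed in terms of $T$, is

$$n\operatorname{tr}D-\operatorname{tr}DW=(p-\operatorname{tr}DT'T)-\xi .$$

By (12) and Fubini's theorem, $m$ is absolutely continuous and

$$m'(t)=\mathrm E[F(A_t)(p-\operatorname{tr}DT'T)]-\int F(Ue^{-tD})\tilde q_t(U)\,dU .$$

On the event $\mathcal E_t=\{\|V\|\le re^{d_1t}\}$ we have $GG'\ge I$, so (8) applies given $V$. By (12) and the moment bound on $V$, the complement of $\mathcal E_t$ contributes at most $Cr^{-b}e^{-ct}$ in absolute value, both to $m(t)$ and to the first term of $m'(t)$.

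Put $m_0(t)=\mathrm E[F(A_t)1_{\mathcal E_t}]$ and $\nu(t)=\exp\int_0^t\varepsilon$, so that $1\le\nu\le C$. Jensen's inequality now gives

$$(\nu m)'(t)\ge p\,\ell(m_0(t))-Cr^{-b}e^{-ct}+\nu(t)\int F(Ue^{-tD})\{\varepsilon(t)q_t-\tilde q_t\}(U)\,dU. \tag{13}$$

By (11) and (12), the last term is $O(\varepsilon(t))$. Since $\nu m$ is bounded, $\int_0^\infty\ell(m_0)\,dt<\infty$. Hence $m_0(t_j)\to0$, and so $m(t_j)\to0$, along some sequence $t_j\to\infty$. Integrating (13) over $[0,t_j]$ and passing to the limit yields

$$m(0)+\int_0^\infty\nu(t)\int F(Ue^{-tD})\{\varepsilon(t)q_t-\tilde q_t\}(U)\,dU\,dt\le Cr^{-b}.$$

By (11), the left side equals $\int F\,d\Lambda$ for a positive measure $\Lambda$ that does not depend on $M$ or $r$. Writing $\mathcal L$ for the law of a random matrix, we have

$$\mathcal L(A_0)\le\Lambda\le\mathcal L(A_0)+C\int_0^\infty\varepsilon(t)\mathcal L(A_t)\,dt .$$

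Let $A$ have the normalized law $\Lambda$. Then (10) holds. The moment bound follows from $\|A_t\|\le\|V\|\,\|T\|$, and (9) follows from (6) applied given $V$. □

We next average (10) over $M$. For $\rho\ge1$ and $\operatorname{tr}W\le\rho/2$, let $f_\rho(M\mid W)$ be the density of $k$ independent $\mathrm N_p(0,\rho W^{-1}-I)$ columns. Put

$$\pi_\rho(M)=\mathrm E\big[(p-g(W))\,f_\rho(M\mid W)\,1\{\operatorname{tr}W\le\rho/2\}\big].$$

Clearly $\int|\pi_\rho|\le C$. Although $p-g(W)$ takes both signs, the condition $\gamma\le p$ makes $\pi_\rho$ nearly nonnegative.

**Lemma 3.2** *For large $\rho$, the negative part of $\pi_\rho$ has integral at most $C\rho^{-pk/2-1}$.*

(Proof) Put $B=MM'/\rho$ and $Q=(I+B)^{-1}$. Absorbing the factor $|W|^{k/2}\operatorname{etr}(-WB/2)$ of $f_\rho$ into the Wishart density gives

$$\pi_\rho(M)=c\,\rho^{-pk/2}|Q|^{N/2}\,\mathrm E_B[(p-g(W))\,w].$$

Here, under $\mathrm E_B$, we have $W=Q^{1/2}W_0Q^{1/2}$ with $W_0\sim\mathrm W_p(N,I)$, and

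$$w=1\{\operatorname{tr}W\le\rho/2\}\,|I-W/\rho|^{-k/2}\operatorname{etr}\{-W^2(\rho I-W)^{-1}B/2\}.$$

Note that $\operatorname{tr}W+\operatorname{tr}WB=\operatorname{tr}W_0$. When $\operatorname{tr}W\le\rho/2$, we have $W^2(\rho I-W)^{-1}\le(2\operatorname{tr}W/\rho)W$. Otherwise $|w-1|=1\le2\operatorname{tr}W_0/\rho$. In both cases, uniformly in $M$,

$$|w-1|\le C(1+\operatorname{tr}W_0)^2/\rho .$$

The matrix $W$ has the same eigenvalues as $W_0^{1/2}QW_0^{1/2}\le W_0$. Hence $g(W_0)-g(W)\ge d_1\operatorname{tr}W_0(I-Q)$. Since $\mathrm Eg(W_0)=\gamma$ and $\operatorname{tr}(I-Q)\ge\operatorname{tr}B/(1+\operatorname{tr}B)$,

$$\mathrm E_B[(p-g(W))\,w]\ge p-\gamma+d_1N\frac{\|M\|^2}{\rho+\|M\|^2}-\frac C\rho .$$

For large $\rho$, therefore, $\pi_\rho$ can be negative only on a fixed bounded set, where it is at least $-C\rho^{-pk/2-1}$. □

We finish with a limiting argument of Blyth's type [3]. Take $A$, $W$ and $X_0$ independent, and put

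$$r=\rho^{1/(2pk)},\qquad Z=r\rho^{1/2}A^{-1}W^{-1/2}X_0,$$

$$J_1=\mathrm E[\psi(Z)(p-g(W))1\{\|A\|\le\rho^{1/2}\}],\qquad J_2=\mathrm E[\psi(Z)(p-g(W))1\{\operatorname{tr}W\le\rho/2\}].$$

Given $W$ with $\operatorname{tr}W\le\rho/2$, the matrix $\rho^{1/2}W^{-1/2}X_0$ is distributed as $M+X_0$ with $M\sim f_\rho(\cdot\mid W)$. Apply (10) where $\pi_\rho\ge0$, and apply (9) and Lemma 3.2 where $\pi_\rho<0$. Since $r^{-b}=\rho^{-pk/2-1}$,

$$J_2=\int\pi_\rho(M)\,\mathrm E\psi(rA^{-1}(M+X_0))\,dM\le C\rho^{-pk/2-1}. \tag{14}$$

The matrices $A^{-1}W^{-1/2}$ and $T^{-1}A'^{-1}$ have the same singular values. So, given $(A,W)$, the variable $\psi(Z)$ has the same law as $\psi(T^{-1}GX_0)$ with $G=r\rho^{1/2}A'^{-1}$. When $\|A\|\le\rho^{1/2}$ we have $GG'\ge I$, and (7) gives

$$J_1\ge p\,\mathrm E[\ell(\psi(Z))1\{\|A\|\le\rho^{1/2}\}]. \tag{15}$$

Using (6) given $A$, and (9) given $W$, we also obtain

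$$\begin{aligned}|J_1-J_2|&\le C\,\mathrm E[(1+\|A\|)^{pk}1\{\|A\|>\rho^{1/2}\}]+C\,\mathrm E[(1+\operatorname{tr}W)^{pk+1}1\{\operatorname{tr}W>\rho/2\}]\\&\le C\rho^{-pk/2-1}.\end{aligned} \tag{16}$$

Multiply (15) by $(r^2\rho)^{pk/2}=\rho^{(pk+1)/2}$ and let $\rho\to\infty$. By (14) and (16), the left side is at most $C\rho^{-1/2}$. The conditional density of $Z$ given $(A,W)$, multiplied by the same quantity, converges pointwise to $(2\pi)^{-pk/2}|A'WA|^{k/2}>0$. Fatou's lemma gives $\int\ell(\psi(z))\,dz=0$. Thus $\psi=0$ almost everywhere. Together with Theorem 2.1, this proves the main result.

**Theorem 3.1** *Let $n\ge p\ge2$ and $k\ge1$. Some $\phi(\lambda^*)\delta^{DS}$ dominates $\delta^{DS}$ if and only if $\gamma>p$. If $\gamma\le p$, every factor that is not almost surely equal to one increases the risk at some $(M,\Sigma)$.*

Each $\mu_i(n+k)$ increases with $k$, so this condition is a threshold in $k$.

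## 4 Order-Preserving Estimators and the Location of the Threshold

Write each of $\delta^{DS}$, $\delta^{OS}$ and $\delta^{IR}$ as $H\operatorname{diag}(e_il_i)H'$. Hara's Lemma 3.1 in [6] states that $e_{(1)}\ge d_1$. We extend it to products.

**Lemma 4.1** *For each of the three estimators, $e_{(p)}\le d_p$ and $e_{(1)}\cdots e_{(j)}\ge d_1\cdots d_j$ for $1\le j\le p$.*

(Proof) There is nothing to prove for $\delta^{DS}$.

Lidskii's theorem [2, Section III.4] says that $\mathrm{ch}(A+B)-\mathrm{ch}(A)$ is majorized by $\mathrm{ch}(B)$ for symmetric $A$ and $B$. Take $A=\operatorname{diag}(\log l_i)$ and $B=\operatorname{diag}(\log d_i)$. Then for $\delta^{OS}$ the vector $(\log e_i)$ is majorized by $(\log d_i)$, which gives both claims.

For $\delta^{IR}$, consider a block $u\le i\le v$ on which the regression has the constant value $y$. Its partial sums satisfy $\sum_{i=u}^jd_il_i\le(j-u+1)y$, with equality at $j=v$. It follows that $d_u\le e_u\le\dots\le e_v\le d_v$, so the whole sequence $(e_i)$ is nondecreasing. The arithmetic–geometric mean inequality gives $\prod_{i=u}^jd_i\le\prod_{i=u}^je_i$. Now multiply over the blocks. □

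Section 3 used only three properties of $\delta^{DS}$:

- $d_1\le e_i\le d_p$ for all $i$;
- its trace is $g(S)$;
- $e_i=d_i$ when all ratios $l_{i+1}/l_i$ are small enough.

Both order-preserving estimators share these properties. Hence $\gamma>p$ is necessary for a scalar improvement of either.

For sufficiency, start from (4) and use in turn $x\ge1+\log x$, summation by parts with Lemma 4.1, and $\log x\ge1-1/x$:

$$\tau\ge\sum_i\frac{1+\log(Ne_{(i)})}{N}\mathrm{ch}_i(W)\ge\sum_i\frac{1+\log(Nd_i)}{N}\mathrm{ch}_i(W)\ge\sum_i\frac{2N-d_i^{-1}}{N^2}\mathrm{ch}_i(W).$$

The last coefficients are positive. Lemma 2.1 therefore gives $\mathrm E[\tau\mid\lambda^*]\ge\tilde\gamma/(1+\lambda_1^*)$, where

$$\tilde\gamma=p+\frac{kNp-\Delta(N)}{N^2},\qquad \Delta(\nu)=\sum_i(p+1-2i)\mu_i(\nu)=\sum_{i<j}\{\mu_i(\nu)-\mu_j(\nu)\}.$$

Arguing as for (5), we obtain the following.

**Theorem 4.1** *Let $\delta$ be $\delta^{DS}$, $\delta^{OS}$ or $\delta^{IR}$. If $\gamma\le p$, no $\phi(\lambda^*)\delta$ dominates $\delta$. If $kNp>\Delta(N)$, then $\min\{1,\,p(1+\lambda_1^*)/\tilde\gamma\}\,\delta$ dominates $\delta$.*

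For $W_0\sim\mathrm W_p(N,I)$, the Cauchy–Schwarz inequality gives

$$\Delta(N)^2\le\sum_i(p+1-2i)^2\cdot\mathrm E\Big[\operatorname{tr}W_0^2-\frac{(\operatorname{tr}W_0)^2}{p}\Big]=\frac{p(p^2-1)}3\,N(p-1)(p+2).$$

**Corollary 4.1** *All three estimators are improved by a scalar factor if*

$$3pk^2(n+k)>(p-1)^2(p+1)(p+2). \tag{17}$$

*This holds whenever $k\ge p/2$. For each $p$, it holds with $k=1$ once $n$ is large enough.*

Indeed, for $k\ge p/2$ the left side of (17) is at least $9p^4/8$. This exceeds the right side by $p^2\{(p-4)^2+8\}/8+p-2>0$.

Now let $p\to\infty$ and $p/\nu\to0$. For $W_0\sim\mathrm W_p(\nu,I)$, the empirical distribution of $(\mathrm{ch}_i(W_0)-\nu)/\sqrt{\nu p}$ converges in probability to the semicircle law on $[-2,2]$ (Bai and Yin [1]). Its expected second moment is $(p+1)/p$, which gives uniform integrability of the mean absolute difference. For independent semicircular $x$ and $y$, direct integration gives $\mathrm E|x-y|=512/(45\pi^2)$. Therefore

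$$\Delta(\nu)\sim\kappa\,p^{5/2}\nu^{1/2},\qquad \kappa=\frac{256}{45\pi^2}=0.576\ldots \tag{18}$$

Suppose $p/n\to0$. By Corollary 4.1 we need only consider $k<p$, and then $N\sim n$. The sufficient condition of Theorem 4.1 becomes

$$k>\Delta(N)/(Np)\sim\kappa p^{3/2}n^{-1/2}.$$

For the other direction, put $c_i=p+1-2i$ and use the identity

$$d_i=\frac1n-\frac{c_i}{n^2}+\frac{c_i^2}{n^2}d_i . \tag{19}$$

It gives $(1-p^2/n^2)\gamma\le p+kp/n-\Delta(N)/n^2$. Hence $\gamma>p$ forces

$$k>\frac{\Delta(N)}{np}-\frac{p^2}n\sim\kappa p^{3/2}n^{-1/2}.$$

**Theorem 4.2** *Let $p\to\infty$ and $p/n\to0$, and fix $\epsilon>0$. Eventually each of $\delta^{DS}$, $\delta^{OS}$ and $\delta^{IR}$ is improved by some factor if $k\ge(1+\epsilon)\kappa p^{3/2}n^{-1/2}$, and by no factor if $k\le(1-\epsilon)\kappa p^{3/2}n^{-1/2}$.*

## 5 Size of the Improvement

We now restrict to Hara's class $0<\phi\le1$. Let $\mathcal G(n,p)$ be the supremum of $R(\delta^{DS})-R(\phi\delta^{DS})$ over all $k$, all $(M,\Sigma)$, and all factors in this class that nowhere increase the risk.

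For a lower bound, take $\phi^*$, $M=0$ and $\Sigma=I$, and let $k\to\infty$ with $n$ and $p$ fixed. Then $\mu_p(N)/k\to1$, and $\lambda^*_{p+1-i}/k\to1/\mathrm{ch}_i(W)$ almost surely. So $\liminf a(\lambda^*)\ge g(W)$, and (5) with Fatou's lemma gives $\mathcal G\ge\mathrm E\,h(g(W))$.

For an upper bound, put $u=1-\phi\in[0,1)$. By (2) and (4), the saving at $(M,\Sigma)$ is at most $\mathrm E[u(\bar g-p)-pu^2/2]$. At the parameter $(\tilde M,I)$ the pair $(W,\lambda^*)$ has the same law, and the saving there is nonnegative. Hence

$$0\le\mathrm E[u(g-p)-pu^2/2].$$

Combine the two inequalities with weights $\theta$ and $1-\theta$, and maximize pointwise over $u$. With $g_\theta=\theta\bar g+(1-\theta)g$, we obtain

$$\mathrm E\,h(g(W))\ \le\ \mathcal G(n,p)\ \le\ \frac{\mathrm E\,(g_\theta(W)-p)_+^2}{2p\theta}\qquad(0<\theta\le1). \tag{20}$$

Let $p/n\to0$ and $p^2/n\to\infty$, and put $\alpha=\kappa(p/n)^{3/2}$. Then $\alpha\to0$ and $np\alpha^2=\kappa^2p^4/n^2\to\infty$. Fix $0\le\theta<1/2$. By (18) and (19),

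$$\mathrm Eg_\theta/p=1-(1-2\theta+o(1))\alpha .$$

Write $g_\theta/p=\zeta\eta$, where $\zeta=\operatorname{tr}W/(np)$ and $\eta=n\,g_\theta(W/\operatorname{tr}W)$ are independent. Since $np\zeta\sim\chi^2_{np}$,

$$\log \mathrm P(\zeta>1+x)\sim-npx^2/4\qquad\text{when } x\downarrow0,\ npx^2\to\infty .$$

We may write $W/\operatorname{tr}W=UU'$, with $U$ uniform on the unit sphere of $p\times n$ matrices. The vector of singular values is a 1-Lipschitz function of $U$, and its squared entries sum to one. So $\eta$ has Lipschitz constant at most $2\max_i|nd_i-1|=O(p/n)$. Concentration on the sphere [11] gives, with absolute constants,

$$\mathrm P(|\eta-\mathrm E\eta|>x)\le C\exp\{-c\,npx^2(n/p)^2\}.$$

Since $n/p\to\infty$, deviations of $\eta$ of order $\alpha$ are negligible on the exponential scale $np\alpha^2$. Thus, for any $y=o(\alpha)$,

$$\log\mathrm P\{g_\theta>p(1+y)\}\sim-(1-2\theta)^2np\alpha^2/4. \tag{21}$$

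Take $\theta=0$ and $y=(np)^{-1/2}$. Then $h(p(1+y))\sim1/(2n)$, so (20) and (21) give

$$\log(n\mathcal G)\ge-(1+o(1))np\alpha^2/4 .$$

Conversely, $\eta$ is bounded. The concentration bound and the chi-square moments therefore show that, for fixed $q>1$, the $L^{2q}$ norm of $g_\theta-\mathrm Eg_\theta$ is $O(\sqrt{p/n})$. Eventually $\mathrm Eg_\theta<p$. For fixed $0<\theta<1/2$, Hölder's inequality in (20) then gives

$$n\mathcal G\le C_{q,\theta}\,\mathrm P(g_\theta>p)^{1-1/q}.$$

Apply (21), and then let $q\to\infty$ and $\theta\to0$. The two bounds agree.

**Theorem 5.1** *If $p/n\to0$ and $p^2/n\to\infty$, then*

$$\mathcal G(n,p)=\frac1n\exp\left\{-(1+o(1))\frac{\kappa^2p^4}{4n^2}\right\}.$$

For comparison, in the same range $\delta^{DS}$ saves $p-\mathrm Eg\sim\kappa p^{5/2}n^{-3/2}$ over the James–Stein estimator at $\Sigma=I$. The further saving from a dominating factor $\phi\le1$ is exponentially smaller, whatever the factor and the number of mean vectors. The factor $\phi^*$ attains the optimal exponent at $M=0$ as $k\to\infty$.
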